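# On Local Computation for Ill-Conditioned Optimization in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—An agent in a network can often approximate its optimal decision by solving a small sub-problem around itself. Brown et al. bounded the error of the $k$-hop sub-problem by $C\lambda^k$, where $\lambda$ is set by a condition number. This bound becomes vacuous as the conditioning degrades. In this paper, we show that for random data and the average agent, no condition number is needed. For strongly convex costs and *arbitrary* convex constraints on $N$ agents, sub-problems of diameter $k$ have mean-square error $O(\log N/k)$ per agent. In general, boundary agents are held at precomputed values, and the result is exactly feasible. For symmetric problems, plain truncation suffices. For smooth costs and linear constraints, we combine the new factor with the exponential rate. Lower bounds show that these rates are sharp, and that neither average can be replaced by a worst case.

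## I. Introduction

When a team of agents solves a coupled optimization problem, each agent usually needs only its own decision. It is then natural to ask how far information must travel. Building on Rebeschini and Tatikonda [2], Brown et al. [1] studied separable, $\mu$-strongly convex, $L$-smooth costs with full-rank constraints $Ax=b$. Their main theorem states that the solution $x^{(k)}$ of agent $i$'s $k$-hop sub-problem satisfies

$$|x_i^{(k)}-x_i^*|\le C\lambda^k,\qquad \lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad C=\Big(1+\sqrt{\tfrac L\mu}\Big)\frac{2\sigma_{\max}(A)}{\sigma_{\min}^2(A)}\|b-Ax_{UC}\|. \tag{1}$$

Here $\kappa$ is the supremum of the condition number of $A\nabla^2f(x)^{-1}A^T$, and $x_{UC}$ is the unconstrained minimizer.

This bound calls for roughly $\sqrt\kappa\log(C/\epsilon)$ hops. However, $\kappa$ often grows with the network, and one bad coefficient can make it arbitrarily large. On a power network with $\lambda=0.9992$, Brown et al. observed rapid decay, with the average agent doing much better than the worst. They left this gap open.

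Later work retains the dependence on conditioning. Shin, Anitescu and Zavala [3] prove decay of sensitivity for nonlinear programs, at a rate governed by singular values. Optimal first-order methods for linear constraints need a number of iterations proportional to $\sigma_{\max}/\sigma_{\min}$ [4], [5]. Sublinear dual methods [6] depend instead on the size of the multipliers, which is likewise uncontrolled.

Our approach draws on network decomposition, which yields local algorithms for packing and covering programs [7] and for graphical models [8]. There, the cost of a cut is controlled by nonnegativity or by bounded interactions. For general constraints, cutting even one can be arbitrarily costly. Our main step shows that the *expected* cost depends only on the number of variables on the cut. This step is related in spirit to Gromov's waist theorem [9], but is elementary. Random costs were used in [10] to obtain correlation decay in discrete problems with weak coupling.

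We borrow the clustering of [11] and the polynomial argument of [12], a version of which underlies [1]. We also use boundary dimension counts as in [13], and Lück's determinant argument [14].

*Statement of Contribution:* We prove a locality theorem that requires no conditioning, rank, smoothness, degree bound or constraint qualification. To our knowledge, it is the first for general constraints. For quadratic costs, we strengthen (1) for the same algorithm and all data, replacing $\lambda^k$ by coefficients whose mean square stays $O(\log N/k)$ as $\lambda\to1$. We also prove matching lower bounds.

*Organization:* Section II gives the assumptions. Section III states the results and their algorithmic consequences, and Section IV proves them. Section V gives the lower bounds, and Section VI concludes.

## II. Notation and Assumptions

Let $[N]=\{1,\dots,N\}$. Norms are Euclidean, $e_i$ is the $i$th basis vector, and $x_S$ is the restriction of $x$ to $S$. We consider

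$$\min_{x\in\mathbb R^N}\ f_\theta(x)=\sum_j f_j(x_j;\theta_j)\quad\text{subject to}\quad x_{V_c}\in X_c,\quad c\in[M]. \tag{2}$$

Constraint $c$ involves the agents $V_c$, each $X_c$ is closed and convex, and the problem is feasible. Agent $j$ observes the datum $\theta_j\in\mathbb R$. The solution is denoted $x^*=x^*(\theta)$.

As in [1], the graph $G_{\rm dec}$ joins agents that share a constraint, and all distances are measured in it. We write $\mathcal N_k(S)$ for the agents within $k$ hops of $S$, and $\partial S=\mathcal N_1(S)\setminus S$.

**(A1) Costs.** Each $f_j(\cdot;t):\mathbb R\to\mathbb R$ is $\mu$-strongly convex, and $f_j(\cdot;t)-f_j(\cdot;t')$ is $|t-t'|$-Lipschitz.

This covers random prices, $g_j(x)-\theta_jx$, for any $\mu$-strongly convex $g_j$. It also covers noisy measurements, $g_j(x-\theta_j/L)$, when $g_j$ is in addition $L$-smooth. By Cauchy–Schwarz, $f_\theta-f_{\theta'}$ is $\|\theta-\theta'\|$-Lipschitz.

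**(A2) Data.** $\mathbb E\,h(\theta)^2\le\tau^2$ for every 1-Lipschitz $h:\mathbb R^N\to\mathbb R$ such that $0$ is a median of $h(\theta)$.

By Gaussian isoperimetry [15], this holds for Gaussian data with any mean and covariance at most $\tau^2I$. It also holds for independent data satisfying the Poincaré inequality

$$\operatorname{Var}\phi(\theta_j)\le\tfrac{\tau^2}{2}\,\mathbb E\,\phi'(\theta_j)^2\quad\text{for all Lipschitz }\phi\in C^1. \tag{3}$$

Indeed, (3) passes to products with the same constant [15], and a median is within one standard deviation of the mean.

We assume (A1) and (A2) unless stated otherwise. Two special classes will be used.

- A problem is **centered** if there are $x^\circ,\theta^\circ$ such that each $X_c$ is symmetric about $x^\circ_{V_c}$, the law of $\theta$ is symmetric about $\theta^\circ$, and $f_j(x_j^\circ+u;\theta_j^\circ+t)-f_j(x_j^\circ-u;\theta_j^\circ-t)$ does not depend on $u$. An example is estimating a state with $Ax^\circ=b$ under symmetric noise and even losses, as in the power network of [1]. The agents need not know $x^\circ$.
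- A problem is **smooth linear** if its constraints are $Ax=b$, with $A\neq0$ of any rank, $\partial_xf_j$ is $C^1$ in $(x,t)$, and $\partial_x^2f_j\le L$. We define $\lambda$ as in (1), using nonzero eigenvalues and all Hessians $\nabla^2f_\theta(x)$. The problem is **quadratic** if moreover $f_j(x;t)=\frac12d_jx^2-tx$.

## III. Locality Without Conditioning, and Its Algorithmic Implications

### A. Problem Statement

An estimate $\hat x$ is *$k$-local* if each $\hat x_i$ depends on the data only through $\theta_{\mathcal N_k(i)}$. We measure its accuracy by

$$\operatorname{MSE}(\hat x)=\tfrac1N\,\mathbb E\|\hat x-x^*\|^2 .$$

For $T\subseteq[N]$, let $x^{(T)}$ minimize $f_\theta$ subject only to the constraints with $V_c\subseteq T$. Its entries in $T$ solve the truncated sub-problem of [1]. In particular, $x_i^{(k)}=x_i^{(\mathcal N_k(i))}$.

For a partition $\mathcal P$ of the agents into clusters, define

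$$\beta(\mathcal P)=\frac1N\sum_{S\in\mathcal P}|\partial S|,\qquad Z=\bigcup_{S\in\mathcal P}\partial S .$$

Let $\beta(p)$ be the least value of $\beta(\mathcal P)$ over partitions whose clusters have diameter at most $p$.

*Anchors* are numbers $\bar x_j$, $j\in Z$, that do not depend on the realized data. In the *anchored estimate*, each cluster $S$ solves its truncated sub-problem with the extra conditions $x_j=\bar x_j$ for $j\in S\cap Z$. This estimate is $p$-local when the clusters have diameter at most $p$.

### B. Foundations of Locality Without Conditioning

Our main result replaces the condition number by $\beta$, which depends only on the graph.

**Theorem III.1 (Locality without conditioning).** *Let $\mathcal P$ be any partition.*

*(a) There are anchors for which the anchored estimate is feasible for every $\theta$, and*
$$\operatorname{MSE}(\hat x)\le\beta(\mathcal P)\,\tau^2/\mu^2 .$$

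*(b) Suppose the problem is centered. For each cluster, fix any $T_S\supseteq\mathcal N_1(S)$ and use plain truncation, $\hat x_S=x_S^{(T_S)}$. Then*
$$\operatorname{MSE}(\hat x)\le4\beta(\mathcal P)\,\tau^2/\mu^2 .$$

*(c) On every network, $\beta(p)\le 8\log_2(2N)/p$ whenever $p\ge4\log_2(2N)$.*

If $G_{\rm dec}$ excludes a fixed minor, one can delete $O(N/p)$ edges and leave components of diameter at most $p$ [16]. Thus $\beta(p)=O(1/p)$ for such networks, including planar ones.

Assumption (A2) can be exchanged for independence and boundedness, at a slower rate.

**Corollary III.1.1.** *Instead of (A2), let the $\theta_j$ be independent, with arbitrary laws on intervals of length $w$. Then part (a) holds with the bound $3w^2\sqrt{\beta(\mathcal P)}/\mu^2$.*

Our second theorem keeps the exponential factor in (1). Let $R$ be the distance from $x_{UC}$ to the feasible set, and put

$$E_k=4\min\Big\{\lambda^{2k},\ \min_{0\le p<k}\beta(p)\lambda^{2(k-p)}\Big\}.$$

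By Theorem III.1(c), $E_k=O(\log(2N)/k)$ whatever the value of $\lambda$.

**Theorem III.2 (Refined exponential locality).** *Let the problem be smooth linear, and let $k\ge1$.*

*(a) If it is quadratic, there are numbers $\ell_i\le2\lambda^k$, independent of $b$ and $\theta$, such that for all data*
$$|x_i^{(k)}-x_i^*|\le\sqrt{L/\mu}\;R\,\ell_i,\qquad \frac1N\sum_i\ell_i^2\le E_k .$$
*If $\mathbb E\,x_{UC}$ is feasible, then also $\mathbb E|x_i^{(k)}-x_i^*|^2\le\ell_i^2\tau^2/\mu^2$.*

*(b) For general costs, all data and every $T\supseteq\mathcal N_k(i)$, we have $|x_i^{(T)}-x_i^*|\le2(L/\mu)R\lambda^k$.*

*(c) For general costs and independent data satisfying (3), let $\tilde x_i$ be the value of $x_i^*$ after the data outside $\mathcal N_k(i)$ are replaced by an independent sample. Then*
$$\mathbb E|\tilde x_i-x_i^*|^2\le4\lambda^{2k}\tau^2/\mu^2\ \text{ for every } i,\qquad \operatorname{MSE}(\tilde x)\le E_k\,\tau^2/\mu^2 .$$

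*If $A$ has integer entries and $k\ge2$, then $E_k$ may be replaced by $2\ln(L\sigma_{\max}^2(A)/\mu)/\ln k$.*

Since $R\le\|b-Ax_{UC}\|/\sigma_{\min}(A)$, part (a) implies (1) for quadratic problems, with a smaller constant. Part (b) is a variant of (1), included to show that our enlarged sub-problems keep the worst-case rate.

The proofs rest on two intermediary results. The first bounds the cost of fixing variables in advance. For a nonempty closed convex set $X$, let $x^X(\theta)$ minimize $f_\theta$ over $X$.

**Theorem III.3 (Cost of anchoring).** *For every such $X$ and every $J\subseteq[N]$, there is a deterministic $\bar x_J$ such that $X'=X\cap\{x_J=\bar x_J\}$ is nonempty and*
$$\mu^2\,\mathbb E\|x^{X'}-x^X\|^2\le2\mu\,\mathbb E\big[f_\theta(x^{X'})-f_\theta(x^X)\big]\le|J|\,\tau^2 .$$
*If the problem is centered and $X$ is symmetric about $x^\circ$, one may take $\bar x_J=x_J^\circ$.*

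*Proof Sketch.* Fix one variable at its median. The signed square root of the resulting loss is a Lipschitz function of the data with median zero. The restricted problem satisfies the same assumptions, so the step can be repeated. ∎

The second result concerns sensitivity. For a Hessian $D$ of a smooth linear problem, put $B=AD^{-1/2}$. Let $P$ be the orthogonal projector onto the row space of $B$. Let $P_T$ be the orthogonal projector onto the span of the rows supported in $T$.

**Theorem III.4 (Size and dimension of distant influence).** *For $k\ge1$, the restriction of $P-P_{\mathcal N_k(S)}$ to vectors supported on $S$ has norm at most $2\lambda^k$ and rank at most $|\partial S|$.*

*Proof Sketch.* The norm bound follows from Chebyshev approximation. The rank bound holds because all outside influence passes through $\partial S$. ∎

Poor conditioning can therefore carry a signal arbitrarily far, but only a few independent signals can enter a cluster.

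### C. Algorithmic Implications

Theorem III.1 suggests one change to the algorithm of [1]: nearby agents should solve the *same* sub-problem.

**Algorithm 1: Clustered local optimization** (inputs $p$ and $k\ge1$)

1. Each agent $u$ draws $\delta_u$ from the exponential law of rate $2\ln(2N)/p$, conditioned on $\delta_u\le p/2$.
2. Each agent $v$ joins the cluster of the agent $u$ that maximizes $\delta_u-d(u,v)$.
3. Each cluster $S$ collects the problem data on $\mathcal N_k(S)$ and outputs $x_S^{(\mathcal N_k(S))}$.

This takes $k+O(p)$ rounds. The proof of Theorem III.1(c) shows that the partition meets its bound in expectation. On smooth linear problems, every agent retains the worst-case rate $\lambda^k$. On centered problems, the same output has $\operatorname{MSE}\le32\log_2(2N)\,\tau^2/(\mu^2p)$ for $p\ge4\log_2(2N)$.

If the problem is not centered, or exact feasibility is required, step 3 is replaced by the anchored sub-problem. The anchors are computed once from the global model and the law of the data. They are then reused for every realization.

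### D. Discussion

To reach $\operatorname{MSE}\le\epsilon\tau^2/\mu^2$ with $\epsilon\le1$, it suffices to use $O(\log N/\epsilon)$ rounds, regardless of conditioning. When $\kappa$ is small, the mean-square bounds of Theorem III.2 need only $O(\sqrt\kappa\log(4/\epsilon))$ rounds, regardless of $N$. In contrast, the constant in (1) typically grows like $\sqrt N$.

We do not improve the rate $\lambda$ for the worst agent and worst data, and Section V shows that it cannot be improved. For nonquadratic costs, our estimates also differ from that of [1]. They use shared neighborhoods, anchors or, in Theorem III.2(c), advance knowledge of the model.

## IV. Proofs of Main Results

We prove the two intermediary results first, and then combine them with a partition of the network.

### A. Relating anchored problems to the global problem

Strong convexity gives

$$f_\theta(z)\ge f_\theta(x^X(\theta))+\tfrac\mu2\|z-x^X(\theta)\|^2\qquad\text{for all }z\in X. \tag{4}$$

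Apply (4) at $\theta$ with $z=x^X(\theta')$, and again with the roles reversed. Adding the two inequalities and using (A1) shows that $x^X$ is $1/\mu$-Lipschitz.

**Lemma IV.1.** *For nonempty closed convex sets $X'\subseteq X$, the function*
$$\gamma(\theta)=\sqrt{2\mu\,\big(\min\nolimits_{X'}f_\theta-\min\nolimits_Xf_\theta\big)}$$
*is 1-Lipschitz, and $\mu\|x^{X'}-x^X\|\le\gamma$.*

*Proof.* The second claim is (4). For the first, put $\eta=\|\theta-\theta'\|$, $y=x^{X'}(\theta)$, $z=x^X(\theta')$ and $s=\|z-x^X(\theta)\|$. Then $\|y-z\|\le\gamma(\theta)/\mu+s$. By (A1) and (4),

$$\begin{aligned}
\frac{\gamma(\theta')^2}{2\mu}&\le f_{\theta'}(y)-f_{\theta'}(z)\le f_\theta(y)-f_\theta(z)+\eta\|y-z\|\\
&\le\frac{\gamma(\theta)^2}{2\mu}-\frac\mu2s^2+\frac{\eta\gamma(\theta)}\mu+\eta s\le\frac{(\gamma(\theta)+\eta)^2}{2\mu}.
\end{aligned}$$

The last step uses $\eta s-\mu s^2/2\le\eta^2/(2\mu)$. Exchanging $\theta$ and $\theta'$ completes the proof. ∎

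*Proof of Theorem III.3.* First let $J=\{j\}$, and let $\bar x_j$ be a median of $x_j^X(\theta)$. The set $X$ contains a point with $x_j\le\bar x_j$ and a point with $x_j\ge\bar x_j$. By convexity, $X'$ is nonempty. Define

$$h(\theta)=\operatorname{sign}\big(x_j^X(\theta)-\bar x_j\big)\,\gamma(\theta).$$

Since $\gamma$ vanishes wherever $x_j^X=\bar x_j$, we have $h^2=\gamma^2$. Moreover, $0$ is a median of $h(\theta)$.

We claim that $h$ is 1-Lipschitz. If the signs at $\theta$ and $\theta'$ are not strictly opposite, this follows from Lemma IV.1. Otherwise, continuity of $x_j^X$ gives a point $\theta''$ on the segment between them with $\gamma(\theta'')=0$. Then

$$|h(\theta)-h(\theta')|=\gamma(\theta)+\gamma(\theta')\le\|\theta-\theta''\|+\|\theta'-\theta''\|=\|\theta-\theta'\|.$$

Assumption (A2) now gives $\mathbb E\gamma^2\le\tau^2$.

For general $J$, fix the variables one at a time. Each step produces a deterministic, nonempty, closed convex set, and raises the optimal value by at most $\tau^2/(2\mu)$ in expectation. Summing proves the second inequality of the theorem. The first is (4).

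In the centered case, $x^X(2\theta^\circ-\theta)=2x^\circ-x^X(\theta)$, so $x_j^\circ$ is a median of $x_j^X$. Fixing $x_j=x_j^\circ$ preserves the symmetry of $X$. Hence this choice is available at every step. ∎

### B. Cluster-wise sensitivity

*Proof of Theorem III.4.* Let $Q=P-P_{\mathcal N_k(S)}$. This is an orthogonal projector with $Q=QP$.

*Norm.* Let $u$ be supported on $S$, and let $q$ be a polynomial of degree at most $k$ with $q(0)=1$. Then
$$u-q(B^TB)u=B^T\pi(BB^T)Bu$$
for a polynomial $\pi$ of degree at most $k-1$. The vector $Bu$ is supported on constraints contained in $\mathcal N_1(S)$. Each multiplication by $BB^T$ enlarges this neighborhood by at most one hop. The right-hand side therefore lies in the range of $P_{\mathcal N_k(S)}$, which $Q$ annihilates. Thus

$$\|Qu\|\le\|Pq(B^TB)u\|. \tag{5}$$

The scaled Chebyshev polynomial has $q(0)=1$ and $|q|\le2\lambda^k$ on the nonzero spectrum of $B^TB$. This proves the norm bound.

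*Rank.* By transposition, the rank equals the dimension of $W=\{v_S:v\in\operatorname{range}Q\}$. Let $\Gamma$ be the set of constraints that meet $S$. All of them are contained in $S\cup\partial S$. Define
$$K_0=\ker B_{\Gamma,S},\qquad K_1=\{u\in\mathbb R^S:B_{\Gamma,S}u\in\operatorname{range}B_{\Gamma,\partial S}\}.$$
Then $K_0\subseteq K_1$ and $\dim K_1\le\dim K_0+|\partial S|$.

Take $v\in\operatorname{range}Q$. It is orthogonal to the rows in $\Gamma$, so $v_S\in K_1$. It is also orthogonal to $\ker B$, which contains every vector of $K_0$ extended by zero. Hence $W\subseteq K_1\cap K_0^\perp$, a space of dimension at most $|\partial S|$. ∎

**Lemma IV.2.** *For every Hessian $D$, the numbers $\ell_i(D)=\|(P-P_{\mathcal N_k(i)})e_i\|$ satisfy $\ell_i\le2\lambda^k$ and $\frac1N\sum_i\ell_i^2\le E_k$. For integer $A$, the alternative bound in Theorem III.2 also holds.*

*Proof.* The first claim is Theorem III.4 with $S=\{i\}$.

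Next, let $S$ have diameter at most $p<k$, and put $Q=P-P_{\mathcal N_{k-p}(S)}$. For $i\in S$ we have $\mathcal N_{k-p}(S)\subseteq\mathcal N_k(i)$, so $\ell_i\le\|Qe_i\|$. A squared Frobenius norm is at most the rank times the squared operator norm. Therefore
$$\sum_{i\in S}\ell_i^2\le4|\partial S|\lambda^{2(k-p)}.$$
Summing over an optimal partition proves the second claim.

For integer $A$, set $\Lambda=\sigma_{\max}^2(A)/\mu$. Let $s_1,\dots,s_r\le\Lambda$ be the nonzero eigenvalues of $B^TB$. Using (5) with $q(s)=(1-s/\Lambda)^k$ gives
$$\sum_i\ell_i^2\le\sum_a(1-s_a/\Lambda)^{2k}.$$

For $0<u\le1$ we have $(1-u)^{2k}\le2\ln(1/u)/\ln k$. Indeed, the right side is at least $1$ if $u\le k^{-1/2}$. Otherwise, the left side is at most $(1-u)e^{-\sqrt k}\le\ln(1/u)e^{-\sqrt k}$.

The product of the nonzero eigenvalues of $AA^T$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore at least $1$. Since $BB^T\succeq AA^T/L$, we get $\prod_as_a\ge L^{-r}$. Thus $\sum_i\ell_i^2\le2r\ln(L\Lambda)/\ln k$, and $r\le N$. ∎

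### C. Combining the estimates

*Proof of Theorem III.1.* (a) Apply Theorem III.3 to the feasible set, with $J=Z$. A constraint that meets two clusters involves only agents of $Z$, and the anchors satisfy it because $X'\neq\emptyset$. Every other constraint lies within one cluster. Minimization over $X'$ therefore splits into the anchored sub-problems, so $\hat x=x^{X'}$. The bound follows from $|Z|\le N\beta(\mathcal P)$.

(b) Fix a cluster $S$. The feasible sets defining $x^*$ and $x^{(T_S)}$ are both symmetric about $x^\circ$. Apply Theorem III.3 to each, with $J=\partial S$ and anchors $x^\circ_{\partial S}$.

Both problems contain every constraint that meets $S$. Once $\partial S$ is fixed, the variables in $S$ decouple from the rest, so the two anchored solutions agree on $S$. The triangle inequality gives
$$\mathbb E\|x_S^{(T_S)}-x_S^*\|^2\le4|\partial S|\,\tau^2/\mu^2 .$$
Now sum over the clusters.

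(c) We follow [11]. Draw independent exponential variables $\delta_u$ of rate $\alpha=2\ln(2N)/p$, and set $m_u(v)=\delta_u-d(u,v)$. Let $S_u$ consist of the agents $v$ for which $u$ maximizes $m_u(v)$. Ties have probability zero.

If $v\in\mathcal N_1(S_u)$, then $m_u(v)\ge\max_{u'\ne u}m_{u'}(v)-2$. Also, $\Pr(\delta_u\ge s-2)\le e^{2\alpha}\Pr(\delta_u\ge s)$ for every $s$. Conditioning on the other variables yields
$$\Pr\big(v\in\mathcal N_1(S_u)\big)\le e^{2\alpha}\Pr(v\in S_u).$$
Summing over $u$ and $v$ gives $\mathbb E\,\beta(\mathcal P)\le e^{2\alpha}-1$.

The event that all $\delta_u\le p/2$ has probability at least $1-Ne^{-\alpha p/2}=1/2$. On this event, each $v\in S_u$ is within $p/2$ of $u$, because $m_u(v)\ge m_v(v)\ge0$. Conditioned on it, the clusters have diameter at most $p$, and
$$\mathbb E\,\beta(\mathcal P)\le2\big((2N)^{4/p}-1\big)\le8\log_2(2N)/p .$$
The last step uses $2^s\le1+s$ on $[0,1]$. This conditional law is the one sampled in Algorithm 1. ∎

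*Proof of Corollary III.1.1.* We may assume $Z\ne\emptyset$. Put $\varepsilon=\sqrt{|Z|/(2N)}$. Form $\tilde\theta$ by replacing each $\theta_j$, independently with probability $\varepsilon$, by a uniform point of its interval $I_j$. Then
$$\operatorname{Var}\phi(\tilde\theta_j)\le\frac14\Big(\int_{I_j}|\phi'|\Big)^2\le\frac w4\int_{I_j}\phi'^2\le\frac{w^2}{4\varepsilon}\,\mathbb E\,\phi'(\tilde\theta_j)^2 .$$
So $\tilde\theta$ satisfies (3) with $\tau^2=w^2/(2\varepsilon)$.

Use the anchors that Theorem III.3 provides for $\tilde\theta$, and let $\gamma$ be the corresponding function of Lemma IV.1. Since $\gamma$ is 1-Lipschitz and $\mathbb E\|\theta-\tilde\theta\|^2\le\varepsilon Nw^2$,
$$\mu^2\,\mathbb E\|\hat x-x^*\|^2\le\mathbb E\gamma(\theta)^2\le\Big(w\sqrt{|Z|/(2\varepsilon)}+w\sqrt{\varepsilon N}\Big)^2\le3w^2\sqrt{|Z|N}.$$
Divide by $\mu^2N$ and use $|Z|\le N\beta(\mathcal P)$. ∎

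*Proof of Theorem III.2.* We begin with (b). Put $\Delta=x^*-x^{(T)}$. The mean value theorem, applied in each coordinate, gives a Hessian $D$ with $\nabla f_\theta(x^*)-\nabla f_\theta(x^{(T)})=D\Delta$.

Both gradients lie in the row space of $A$, so $v=D^{1/2}\Delta$ lies in the row space of $B$. Both points satisfy the constraints contained in $\mathcal N_k(i)$, so $P_{\mathcal N_k(i)}v=0$. Hence
$$\sqrt\mu\,|\Delta_i|\le|v_i|\le\ell_i(D)\|v\| .$$
By (4) and smoothness,
$$\tfrac\mu2\|\Delta\|^2\le f_\theta(x^*)-f_\theta(x^{(T)})\le f_\theta(x^*)-f_\theta(x_{UC})\le\tfrac L2R^2 .$$
Thus $\|v\|\le LR/\sqrt\mu$, and Lemma IV.2 gives (b).

In (a), $D$ is constant and $\|v\|^2=2\big(f_\theta(x^*)-f_\theta(x^{(T)})\big)\le LR^2$. This proves the deterministic bound with $\ell_i=\ell_i(D)$. For any feasible $z$, the least-norm formula gives
$$v=(P-P_T)D^{1/2}(z-x_{UC}).$$
Take $T=\mathcal N_k(i)$ and $z=\mathbb E\,x_{UC}=D^{-1}\mathbb E\theta$. Then $\Delta_i$ is a linear function of $\theta-\mathbb E\theta$ whose coefficient vector has norm at most $\ell_i/\mu$. By (A2), its variance is at most $\ell_i^2\tau^2/\mu^2$.

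For (c), apply the implicit function theorem on the feasible affine space. With $D=\nabla^2f_\theta(x^*(\theta))$, it gives
$$\frac{\partial x^*}{\partial\theta}=-D^{-1/2}(I-P)D^{-1/2}F,\qquad F=\operatorname{diag}(\partial_t\partial_xf_j).$$
By (A1), $|F_{jj}|\le1$. Outside $\mathcal N_k(i)$, the vectors $(I-P)e_i$ and $-(P-P_{\mathcal N_k(i)})e_i$ agree. Therefore
$$\sum_{j\notin\mathcal N_k(i)}\Big(\frac{\partial x_i^*}{\partial\theta_j}\Big)^2\le\frac{\ell_i(D)^2}{\mu^2}.$$
Applying the product form of (3) to the data outside $\mathcal N_k(i)$ yields
$$\mathbb E|\tilde x_i-x_i^*|^2=2\,\mathbb E\operatorname{Var}\big(x_i^*\mid\theta_{\mathcal N_k(i)}\big)\le\frac{\tau^2}{\mu^2}\,\mathbb E\,\ell_i(D)^2 .$$
The matrix $D$ is the same for all agents, so Lemma IV.2 finishes the proof. ∎

## V. Examples and Lower Bounds

In this section, $f_j(x;t)=\frac12x^2-tx$ and $b=0$. Unless stated otherwise, $\theta$ is standard Gaussian. These problems are centered, with $\mu=\tau=1$ and $x^*=(I-P)\theta$. By conditioning on the local data, every $k$-local estimate satisfies

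$$\mathbb E|\hat x_i-x_i^*|^2\ge\sum_{j\notin\mathcal N_k(i)}(I-P)_{ij}^2, \tag{6}$$

even if it knows the whole model.

### A. State Estimation on a Ring

Suppose a network has $\beta(p)\le c/(p+1)$ for all $p$, and let $0<\lambda<1$. Choosing $p=\min\{k-1,\lfloor1/\ln(1/\lambda)\rfloor\}$ gives

$$E_k\le30c\,\max\{1/k,\ \ln(1/\lambda)\}\,\lambda^{2k}. \tag{7}$$

**Proposition V.1.** *For every $\lambda\in(0,1)$ and $k\ge1$, there is a problem with rate $\lambda$ and $c=O(1)$ on which every $k$-local estimate has $\operatorname{MSE}\ge(1-\lambda)\lambda^{2k+2}/16$.*

*Proof.* Take agents $u_j,s_j$ for $j\in\mathbb Z_n$, with $n$ even. Impose $s_j=a(u_j-u_{j+1})$, where $a^2=\lambda/(1-\lambda)^2$. Cutting the ring into arcs shows that $c=O(1)$.

Let $\mathcal L$ be the Laplacian of the cycle. Then $AA^T=I+a^2\mathcal L$ has condition number $(1+\lambda)^2/(1-\lambda)^2$, so the rate is $\lambda$. The block of $I-P$ on the $u$-agents is $(I+a^2\mathcal L)^{-1}$, with entries
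$$\frac{1-\lambda}{1+\lambda}\sum_{m\in\mathbb Z}\lambda^{|i-j+mn|}.$$
As $n\to\infty$, this block's contribution to (6) tends to $2(1-\lambda)\lambda^{2k+2}/(1+\lambda)^3$. For large $n$ it exceeds $(1-\lambda)\lambda^{2k+2}/8$. Half of the agents are $u$-agents. ∎

For $\frac12\le\lambda\le\frac k{k+1}$, this matches (7) up to a constant. For larger $\lambda$, the ring of rate $k/(k+1)$ gives the lower bound $1/(256(k+1))$. Thus, for every $\lambda\ge\frac12$, the bound (7) has the optimal order over problems of rate at most $\lambda$.

### B. Network Flows

On general networks, the factor $\log N$ is necessary both for feasible estimates and for the algorithm of [1].

**Proposition V.2.** *Let $g,k$ be integers with $3\le g\le k\le2^g$. There are two problems, each with $N=2^{\Theta(g)}$ agents, with the following properties.*

*(a) In the first, every $k$-local estimate that is always feasible has $\operatorname{MSE}\ge\log_2N/(160k)$.*

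*(b) In the second, the estimate $(x_i^{(k)})_i$ has $\operatorname{MSE}\ge\log_2N/(160k)$.*

*Proof.* By [17], there is a cubic graph of girth at least $g$ with $n\le2^{g+1}$ vertices. Its girth forces $n=2^{\Omega(g)}$. Replace each edge by a path of $t=\lceil(2k+4)/g\rceil\le5k/g$ edges, and orient the edges arbitrarily. Every ball of radius $k+1$ in the new graph is a tree. Both problems below have $N\le3nt\le2^{4g}$, so $1/t\ge\log_2N/(20k)$.

(a) Assign a flow agent to each edge, and impose conservation at each vertex. Changing $\theta_e$ changes a feasible $k$-local estimate by a circulation supported on $\mathcal N_k(e)$. This set contains no cycle, so the change is zero. Hence, for each value of any internal randomness, the estimate is constant. Its total error is at least $\operatorname{tr}(I-P)\ge n/2=N/(3t)$.

(b) Add an agent $u_v$ at each vertex, with constraints $u_v-u_{v'}=\delta x_{vv'}$ for a small $\delta>0$. A circulation that is also a gradient vanishes, so $x_e^*=0$ on every edge.

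All agents in $\mathcal N_k(e)$ lie in the tree of radius $k+1$ around an endpoint of $e$. On this tree, send a unit flow through $e$ and split it equally at each branching, in both directions. Its squared norm is at most $t\big(1+2\sum_{j\ge1}2^j4^{-j}\big)=3t$. Integrating along the tree gives potentials of order $\delta$.

For small $\delta$, we obtain a vector $z$ that satisfies all retained constraints, with $z_e=1$ and $\|z\|^2\le4t$. Therefore
$$\mathbb E|x_e^{(k)}|^2=(I-P_{\mathcal N_k(e)})_{ee}\ge z_e^2/\|z\|^2\ge1/(4t).$$
At least half of the agents are flow agents, so $\operatorname{MSE}\ge1/(8t)$. ∎

### C. Rendezvous and a Weak Link

Finally, both averages in Theorem III.1 are needed.

*Worst-case data.* Impose $x_j=x_{j+1}$ on a path with $N\ge4k$ even. The data $\theta\equiv1$ give $x^*\equiv1$. Negating the second half gives $x^*\equiv0$. At least $N/4$ agents see the same local data in both cases. In one of them, the average squared error is therefore at least $1/16$. This also shows that problems that are not centered require some advance information.

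*Worst-case agent.* On the path $0,\dots,k+1$, impose $x_1=\delta x_0$, $x_j=x_{j+1}$ for $1\le j<k$, and $x_k=\delta x_{k+1}$. Then $(I-P)_{0,k+1}=1/(2+k\delta^2)$. As $\delta\to0$, the lower bound (6) for agent $0$ tends to $1/4$, however large $k$ is.

## VI. Conclusion

We have shown that, with random data, strong convexity alone makes a network problem local for the average agent. The mean-square error is controlled by the number of agents on cluster boundaries, and is $O(\log N/k)$ on every network. Good conditioning contributes an additional exponential factor.

Two questions remain open. The first is whether the factor $\log N$ is necessary for estimates that know the model and may violate constraints. The second is whether, for smooth nonquadratic centered problems, the individual $k$-hop sub-problems of [1] satisfy the same bound as our shared ones.

## References

[1] R. Brown, F. Rossi, K. Solovey, M. T. Wolf, and M. Pavone, "On local computation for optimization in multi-agent systems," arXiv:2002.12313, 2020. Journal version, with M. Tsao, in *IEEE Trans. Control Netw. Syst.*, 2021.

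[2] P. Rebeschini and S. Tatikonda, "Locality in network optimization," *IEEE Trans. Control Netw. Syst.*, 2019.

[3] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, 2022.

[4] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020, 2024.

[5] M. Li and P. Grigas, "Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling," arXiv:2602.23727, 2026.

[6] A. Beck and M. Teboulle, "A fast dual proximal gradient algorithm for convex minimization and applications," *Oper. Res. Lett.*, 2014.

[7] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, 2016.

[8] K. Jung and D. Shah, "Local algorithms for approximate inference in minor-excluded graphs," *NIPS*, 2007.

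[9] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, 2003.

[10] D. Gamarnik, D. A. Goldberg, and T. Weber, "Correlation decay in random decision networks," *Math. Oper. Res.*, 2014.

[11] G. L. Miller, R. Peng, A. Vladu, and S. C. Xu, "Improved parallel algorithms for spanners and hopsets," *SPAA*, 2015.

[12] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, 1984.

[13] J. Dodziuk and V. Mathai, "Approximating $L^2$ invariants of amenable covering spaces: A combinatorial approach," *J. Funct. Anal.*, 1998.

[14] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geom. Funct. Anal.*, 1994.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

[16] P. Klein, S. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," *STOC*, 1993.

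[17] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.
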